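# The Label Complexity of Multi-view Learning under Arbitrary Bounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-view assumption of Sridharan and Kakade [2008] says that each of two views adds at most $\epsilon$ nats of information about the target to what the other provides. The assumption mentions no loss function, but the known label bounds need a loss with special structure. We ask how many labels are needed when the loss is only bounded. We work on finite spaces of arbitrary size and take the distribution of the unlabeled pair to be known.

For every such distribution, every $\epsilon$ and every number $n\ge d$ of labels, we determine the minimax regret of the hardest $[0,1]$-valued loss with $2^d$ possible predictions, up to a factor $O(\log^{5/2}(2n/d))$. It is the value of an explicit convex program that depends only on the unlabeled distribution, $\epsilon$ and $n/d$. Hence, up to logarithms, $dn$ labels learn any such loss as well as $n$ labels learn binary classification. Our learner is not computationally efficient.

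We also extend dimensionality reduction by nonlinear canonical correlation analysis (CCA) to all these losses. If at most $k$ canonical correlations exceed $\gamma<1$, the regret is $\tilde O\big(\sqrt{\epsilon/(1-\gamma)}+\sqrt{kd/n}\big)$. Least-squares probes do not achieve this. On a family of problems where polynomially many labels suffice, every rule that minimizes an input-weighted empirical loss needs nearly exponentially many.

## 1 Introduction

When two views of an input say the same thing about a target, unlabeled data restrict what the target can be. This idea underlies co-training [Blum and Mitchell, 1998] and much of the theory of self-supervised learning. Sridharan and Kakade [2008] expressed it through conditional mutual information and asked how far it reduces the need for labels.

Their assumption is attractive because it belongs to the data and not to a particular task. For every bounded loss, it makes the best predictor from one view nearly as good as the best predictor from both. Their learning guarantees ask for more. The loss must force nearly optimal predictors to agree, and the saving in labels is expressed through the complexity of a class of agreeing hypotheses, with no matching lower bound.

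This paper determines what the assumption gives by itself, for each distribution of the views. We first state the setting, and then describe the results alongside earlier work.

### 1.1 The Multi-View Assumption

The input $X=(X_1,X_2)$ has a distribution $P$ with finite support $\mathcal X$. The learner knows $P$, as in the transductive results of Sridharan and Kakade [2008]. A *target* is a conditional distribution $p(y|x)$ on a finite label space $\mathcal Y$. Information is measured in nats.

**Assumption 1 (Multi-View Assumption)** *For a given $\epsilon\ge0$,*
$$I(Y:X_2|X_1)\le\epsilon\qquad\text{and}\qquad I(Y:X_1|X_2)\le\epsilon .$$

A *loss* is any function $\ell:\mathcal X\times\mathcal A\times\mathcal Y\to[0,1]$, where $\mathcal A$ is a finite prediction space. A predictor $\pi:\mathcal X\to\mathcal A$ has risk $L_p(\pi)=E\,\ell(X,\pi(X),Y)$. A learner, possibly randomized, maps $n$ i.i.d. labeled examples to a predictor $\hat\pi$. We study the minimax regret against the Bayes predictor,
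$$R_n(\ell)=\inf_{\text{learners}}\ \sup_{p}\ \Big(E\,L_p(\hat\pi)-\min_\pi L_p(\pi)\Big),$$
where $p$ ranges over the targets satisfying Assumption 1. There is no hypothesis class and no conditional independence assumption. Our bounds have no explicit dependence on $|\mathcal X|$ or $|\mathcal Y|$. The letter $C$ denotes absolute constants.

### 1.2 Label Complexity

Earlier upper bounds treat particular losses. Kakade and Foster [2007] and Tosh et al. [2021] analyze the square loss, HaoChen et al. [2021] analyze classification, and Johnson et al. [2023] analyze the absolute loss. Zhai et al. [2024] and Oberman [2026] study related kernel and graph regularizers. Ciliberto et al. [2020] handle structured losses by writing them as inner products. Their bounds grow with the norm of this factorization, which can be exponential in $\log|\mathcal A|$.

The closest optimality results also concern squared error. Johnson et al. [2023] show that spectral features give the best linear approximation of nearly view-invariant functions. Kirichenko and van Zanten [2017] prove lower bounds on graphs with prescribed eigenvalue growth. Juditsky and Nemirovski [2018] show that linear estimators are nearly minimax over intersections of ellipsoids in Gaussian noise.

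General losses pose a different difficulty. For a loss that ignores $x$, each prediction $a$ defines a regression problem with response $\ell(a,Y)$, and each of these can be solved well *on average* over $x$. But each prediction may be optimal on only a tiny set of inputs, and its regression error may be concentrated there.

Our main result, Theorem 2, shows that this difficulty costs only logarithms. We define a quantity $\Psi$ from unlabeled data. Every loss with $2^d$ predictions has regret $\tilde O(\Psi(n/d))$, and one such loss has regret $\Omega(\Psi(n/d))$. Both statements hold for every $P$. Corollary 4 replaces $d$ by a VC dimension, or by the number of labels needed to learn the loss with no features at all.

The proof uses several known ideas. Bounding Bayesian regret by the information gained about an optimal action is due to Russo and Van Roy [2016], and Bubeck et al. [2015] combined this with minimax duality. Asadi et al. [2018] chained mutual information bounds. We also use leverage sampling [Spielman and Srivastava, 2011] and a reweighted covariance in the style of Maronna [1976]. The new step is to apply the multi-view assumption to the *square roots* of the label probabilities. Risk then becomes a quadratic form, and a few optimal predictions determine this form well enough.

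### 1.3 Dimensionality Reduction

Kakade and Foster [2007] showed that weakly correlated canonical directions can be discarded in least-squares regression. Sridharan and Kakade [2008] extended this to linear prediction with smooth convex losses that satisfy an inverse Lipschitz condition.

Theorem 6 gives a label bound for every bounded loss, with a nearly linear dependence on the number of strongly correlated directions. It uses nonlinear CCA, meaning CCA on the indicator features of the views.

The usual way to use such features is to regress the losses on them and choose the prediction with the smallest fitted loss. Theorem 7 shows that this can fail badly, whatever features are used. The failure resembles the amplification of approximation error found by Du et al. [2020] in reinforcement learning. Here a different learner avoids it.

## 2 Compatibility and Label Complexity

### 2.1 Compatible Embeddings

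For an embedding $u:\mathcal X\to\mathbb R^r$, write $|u(x)|$ for the Euclidean norm and $\|u\|^2=E|u(X)|^2$. Its *incompatibility* measures how far it is from being computable from either view:
$$\chi(u)=\sum_{v=1}^2E\big|u(X)-E[u(X)|X_v]\big|^2 .$$

**Definition 1** *For $s>0$, let*
$$\Psi(s)=\max\Big\{E|u(X)|\ :\ |u(x)|\le1\ \text{for all }x,\quad \chi(u)\le\epsilon,\quad E[uu^\top]\preceq I/s\Big\},$$
*where $u$ may have any finite dimension.*

The second constraint says that the views nearly agree on $u$. The third says that no direction of $u$ is strong enough to be learned reliably from $s$ noisy labels. So $\Psi(s)$ measures how much compatible signal can stay hidden.

In terms of the Gram matrix $Q(x,x')=\langle u(x),u(x')\rangle$, the constraints are linear matrix inequalities and the objective $E\sqrt{Q(X,X)}$ is concave. Thus $\Psi$ is the value of a convex program. It is nonincreasing in $s$. Constant embeddings and rescaling give
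$$\min(1,s^{-1/2})\le\Psi(s)\le1,\qquad \Psi(s/t)\le\sqrt t\,\Psi(s)\quad(t\ge1).\tag{1}$$

### 2.2 Examples of Losses

**Example 1 (Multi-label Classification)** Let $\mathcal A=\{\pm1\}^d$ and $\mathcal Y=\{1,\dots,d\}\times\{\pm1\}$. Put $\ell_d(a,(j,b))=\mathbb 1\{a_j\ne b\}$, so that each label reveals one attribute. The loss $\ell_1$ is ordinary binary classification.

**Example 2 (Structured Prediction)** A ranking of $m$ items takes $d=\lceil m\log_2m\rceil$ bits. A string of length $m$ over $q$ symbols takes $d=\lceil m\log_2q\rceil$ bits. Any bounded score is allowed, and the label may be much more complicated than the prediction.

**Example 3 (Costs that Depend on the Input)** The label describes a future state, and $\ell(x,a,y)$ is the cost of decision $a$ for customer $x$ in state $y$. The dependence on $x$ is arbitrary. In particular, the best decision need not be predictable from one view.

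### 2.3 Minimax Bounds

**Theorem 2 (Label Complexity)** *For every $P$, every $\epsilon\ge0$ and all integers $1\le d\le n$:*

*(a) Every loss with $|\mathcal A|\le2^d$ satisfies*
$$R_n(\ell)\le C\ln^{5/2}(2n/d)\ \Psi(n/d).$$

*(b) The loss of Example 1 satisfies $R_n(\ell_d)\ge\Psi(n/d)/384$.*

(All proofs are in Appendix A.)

The theorem identifies the regret of the hardest loss of each size. Particular losses can be easier. Combining (a) with the case $d=1$ of (b) eliminates $\Psi$.

**Corollary 3** *For every $P$ and $\epsilon$, all $d,n\ge1$, and every loss with $|\mathcal A|\le2^d$,*
$$R_{dn}(\ell)\le C\ln^{5/2}(2n)\,R_n(\ell_1).$$

So if a pair of views makes all binary targets satisfying Assumption 1 easy to learn, it does the same for every bounded decision problem. The price is the number of bits in a decision.

The upper bound rests on the following picture. Assumption 1 makes the embedding $u(x)=(\sqrt{p(y|x)})_{y}$ compatible. Suppose its coordinates lie near a $k$-dimensional space with orthonormal basis $b(x)$. The risk of $\pi$ then depends, approximately, only on the $k\times k$ matrices
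$$E\big[\ell(X,\pi(X),y)\,b(X)b(X)^\top\big],\qquad y\in\mathcal Y .$$
The values of $\pi$ at $\tilde O(k)$ random inputs estimate each of these matrices in operator norm. The learner therefore needs only $\tilde O(kd)$ bits about the Bayes predictor, however many parameters the target has.

### 2.4 Large Prediction Spaces

The size of $\mathcal A$ can be replaced by intrinsic measures of complexity. Call $\ell$ *$(d_0,\delta_0)$-learnable without features* if the following holds for every $x$: some rule, given $d_0$ i.i.d. labels from any distribution on $\mathcal Y$, returns a prediction whose expected excess loss under $\ell(x,\cdot,\cdot)$ is at most $\delta_0$.

**Corollary 4** *Let $n\ge2$ and $d_0\ge1$.*

*(a) If $\ell$ is $\{0,1\}$-valued and each class $\{\ell(x,a,\cdot):a\in\mathcal A\}$ has VC dimension at most $d_0$, then $R_n(\ell)\le C\ln^3(n)\,\Psi(n/d_0)$.*

*(b) If $\ell$ is $(d_0,\delta_0)$-learnable without features, then $R_n(\ell)\le\delta_0+C\ln^3(n)\,\Psi(n/d_0)$.*

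Part (a) is tight up to logarithms, because $\ell_d$ has VC dimension $d$. Part (b) does not require uniform convergence. For losses that ignore $x$, a hypothesis of this kind is necessary, since every target independent of $X$ satisfies Assumption 1.

## 3 Dimensionality Reduction and CCA

**Definition 5** *The* canonical correlations $1=\gamma_1\ge\gamma_2\ge\cdots$ *are the singular values of the conditional expectation map from $L^2(X_1)$ to $L^2(X_2)$, extended by zeros. The corresponding orthonormal functions $\phi_i^{(1)}(x_1)$ and $\phi_i^{(2)}(x_2)$ are the* canonical variates.

**Theorem 6** *Let $k\ge1$ satisfy $\gamma_{k+1}<1$. For every loss with $|\mathcal A|\le2^d$ and all integers $d,n,J\ge1$,*
$$R_n(\ell)\le CJ\left[\sqrt{\frac{\epsilon}{1-\gamma_{k+1}}}+\Big(\frac{kd\ln(2k)}{n}\Big)^{\frac{J}{2J+2}}\right].$$

With $J=1$, regret $C\sqrt{\epsilon/(1-\gamma_{k+1})}+\delta$ takes $O(kd\ln(2k)/\delta^4)$ labels. With $J=\lceil\ln 2n\rceil$, the bound becomes
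$$C\ln(2n)\Big[\sqrt{\epsilon/(1-\gamma_{k+1})}+\sqrt{kd\ln(2k)/n}\Big].$$

**Remark 1** Both terms are needed. Apply Theorem 2(b), with a multiple of the indicator vector of $x_1$ as the embedding. If $X_1=X_2$ is uniform on $k$ symbols, this gives $\Psi(s)\ge\min(1,\sqrt{k/s})$. Next let $X_1$ be uniform on at least $\max(s,2)$ symbols, and let $X_2$ equal $X_1$ with probability $\gamma$ and be an independent copy otherwise. Then $\gamma_2=\gamma$ and $\Psi(s)\ge\min(1,\sqrt{\epsilon/(2-2\gamma)})$.

**Remark 2** For a particular $P$, the spectrum can be far too pessimistic. Let the views be independent with probability $1-\delta$, and otherwise both equal one of $N$ new symbols. Then $N+1$ canonical correlations equal $1$, so Theorem 6 asks for more than $N$ labels. On the independent part, however, the variance of $u$ contributes at most $\chi(u)$ to $\|u\|^2$ and its mean contributes at most $1/s$. Hence $\Psi(s)\le\delta+\sqrt\epsilon+s^{-1/2}$ for every $N$.

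We now turn to the standard ways of using features. A *weighted rule* predicts at $x$ a minimizer of
$$\sum_{i=1}^n\alpha_i\,\ell(x,a,Y^i).$$
The real weights $\alpha_i$, not all zero, may depend on $P$, $x$, the labeled inputs and private randomness, but not on the labels. Least-squares regression of the losses on label-free features has this form, as do kernel ridge regression and nearest neighbors.

A *pointwise rule* is more general. Its prediction at $x$ may depend on the labels in any way through the numbers $\ell(x,a,Y^i)$.

**Theorem 7** *For every $\epsilon\in(0,1)$ and $D\ge5$, there is a distribution $P$ on $\{\pm1\}^D\times\{\pm1\}^D$ with $\gamma_{k+1}\le1/2$ for some $k\le(D+1)^{32/\epsilon^2}$, such that the following hold whenever*
$$n\le\tfrac14\exp\Big(\frac{\epsilon^2D}{2\ln^2(32D)}\Big).$$

*(a) For a loss that ignores $x$ and has $|\mathcal A|\le2^{2D+9}$, every weighted rule has regret at least $1/300$ on some target satisfying Assumption 1.*

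*(b) For a loss that depends on $x$ and has $|\mathcal A|=2$, every pointwise rule has regret at least $1/16$ on some such target.*

For both losses, Theorem 6 gives regret $O(\sqrt\epsilon)$ from a number of labels that is polynomial in $D$ for fixed $\epsilon$.

## 4 Discussion

**Open Problems**

Our learner comes from minimax duality, and we do not know an efficient implementation. Theorem 7 rules out the most familiar candidates. We have also assumed that $P$ is known. It remains to find how much unlabeled data is needed to attain $\Psi$, and whether any of the logarithmic factors are necessary.

### 4.1 Learning from a Compressed Input

Sridharan and Kakade [2008] suggested compressing a view to a low-entropy variable $Z$ and then learning from $Z$. The direct way to do so is to minimize the empirical loss separately for each value of $Z$, using the whole sample for unseen values. This is a weighted rule, so by Theorem 7 it cannot be nearly optimal for all losses, however $Z$ is built from unlabeled data. Our upper bounds compress the Bayes predictor instead, by keeping its values at a few random inputs.

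## A Proofs

We begin with three lemmas. Call a target *admissible* if it satisfies Assumption 1, and call $u(x)=(\sqrt{p(y|x)})_{y\in\mathcal Y}$ its *amplitude*.

**Lemma 8**

*(i) Composing an embedding with a 1-Lipschitz map does not increase $\chi$.*

*(ii) The admissible targets form a compact convex set.*

*(iii) The amplitude of an admissible target has $|u(x)|=1$ and $\chi(u)\le2\epsilon$.*

*(iv) If $|w(x)|\le1$, $\chi(w)\le2\epsilon$ and $E[ww^\top]\preceq I/s$, then $E|w|\le\sqrt2\,\Psi(s)$.*

**Proof:** The $v$-th term of $\chi(u)$ equals $\frac12E|u(X)-u(X')|^2$, where $X'$ is an independent copy of $X$ given $X_v$. This proves (i).

We have $I(Y:X_2|X_1)=E\,\mathrm{KL}\big(p(\cdot|X)\,\|\,p(\cdot|X_1)\big)$. This is continuous in $p$, and convex by joint convexity of KL. The same holds for the other view, which proves (ii).

For (iii), recall that $\sum_y(\sqrt{q(y)}-\sqrt{q'(y)})^2\le\mathrm{KL}(q\|q')$. Conditional means minimize squared distance, so
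$$E\big|u-E[u|X_1]\big|^2\le E\big|u-\sqrt{p(\cdot|X_1)}\big|^2\le\epsilon,$$
and likewise for $X_2$. For (iv), the embedding $w/\sqrt2$ is feasible in Definition 1. ■

There are finitely many deterministic learners, and their regrets are continuous in $p$. By the minimax theorem, $R_n(\ell)$ is the supremum of the Bayes regret over finitely supported priors on admissible targets.

Fix such a prior. The Bayes rule minimizes the posterior expected loss separately at each $x$. Let $\mathrm{Reg}(S)$ be the part of its expected regret incurred on inputs in $S$. This is additive over disjoint sets, and $\mathrm{Reg}(S)\le P(S)$.

**Lemma 9 (Chaining)** *Let $|\mathcal A|\le2^d$. Fix a distribution $\nu$ on $\mathcal X$, a number $\kappa\ge1$ and an integer $J\ge1$, and put $\rho=\kappa d\ln(2\kappa)/n$. There is an embedding $U$ with $|U(x)|=1$ and $\chi(U)\le2\epsilon$ that has the following property.*

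*Let $S\subseteq\mathcal X$, and let $V$ be a space of functions vanishing off $S$, with $\dim V\le\kappa$. Let $b(x)$ list an orthonormal basis of $V$ in $L^2(P)$, and let $\Pi$ be the orthogonal projection on $V$, applied to each coordinate. Put*
$$S'=\{x\in S:\ P(x)|b(x)|^2\le\kappa\,\nu(x)\}.$$
*Then*
$$\mathrm{Reg}(S')\le CJ\sqrt{P(S)}\,\Big(\|U\mathbb 1_S-\Pi U\|+\rho^{\frac J{2J+2}}\Big).$$

**Proof:** The claim is trivial if $\rho\ge1$. Otherwise let $\Lambda=\rho^{-1/(J+1)}$, let $m_0=0$, and let $m_j=\lceil\kappa\ln(2\kappa)\Lambda^j\rceil$ for $1\le j\le J$. Then $m_jd/n\le3\rho\Lambda^j$.

*Step 1: Revealing Bayes predictions.* Draw $p$ from the prior, let $\pi_p$ be a fixed Bayes predictor for $p$, and let $Z_1,\dots,Z_n$ be the labeled examples. Independently, draw $\tau$ uniformly from $\{0,\dots,n-1\}$ and draw $\xi=(\xi_1,\dots,\xi_{m_J})$ i.i.d. from $\nu$. For $0\le j\le J$, define
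$$W_j=(\pi_p(\xi_i))_{i\le m_j},\qquad \mathcal F_j=\sigma(\tau,Z_{\le\tau},\xi,W_j).$$
Let $\mathcal F_{J+1}$ be generated by $\mathcal F_J$ and $p$. Set $p_j=E[p|\mathcal F_j]$, with amplitude $u_j$. Each $p_j$ is admissible by Lemma 8(ii). Also $p_{J+1}=p$, and $p_0$ does not depend on $\xi$.

Given $\mathcal F_j$, the example $Z_{\tau+1}$ has law $P(x)p_j(y|x)$. For $j\le J$, the KL bound on Hellinger distance and the chain rule give
$$E\|u_j-u_0\|^2\le I(W_j:Z_{\tau+1}|\tau,Z_{\le\tau},\xi)=\frac{I(W_j:Z_{\le n}|\xi)}n\le\frac{m_jd}n .$$
Since $\rho\Lambda^{J+1}=1$ and $\|u_{J+1}-u_0\|^2\le2$, we obtain
$$E\|u_j-u_0\|^2\le3\rho\Lambda^j\qquad(1\le j\le J+1).\tag{2}$$

Each $u_j$ takes finitely many values. Form $U$ by concatenating all of them, each multiplied by the square root of a weight. The weight is the probability of that value times $1/2$ when $j=0$, and times $1/(2J+2)$ when $j\ge1$. The weights sum to one, so $|U(x)|=1$ and $\chi(U)\le2\epsilon$. Note that $U$ does not depend on $S$ or $V$.

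Now fix $S$ and $V$, and let $\beta_j=E\|u_j\mathbb 1_S-\Pi u_j\|$. By Cauchy–Schwarz,
$$\sum_{j=0}^J(\beta_0+\beta_{j+1})\le(2J+2)\,\|U\mathbb 1_S-\Pi U\|.\tag{3}$$

*Step 2: Regret as a difference of risks.* Write $\langle h,q\rangle=\sum_{x,y}P(x)q(y|x)h(x,y)$, and put
$$f(x,y)=\ell(x,\pi_p(x),y)\,\mathbb 1_{S'}(x).$$
At each $x$, the Bayes rule does at least as well in expectation as the prediction that is optimal for $p_0$. That prediction is $\mathcal F_0$-measurable, so its expected loss may be computed under $p_0$. Under $p_0$ it is at least as good as $\pi_p(x)$. Therefore
$$\mathrm{Reg}(S')\le E\langle f,p_0-p\rangle.\tag{4}$$

*Step 3: Approximating $f$.* For a function $h$ on $\mathcal X$, let $M(h)=E[h(X)b(X)b(X)^\top]$. Write $f_y=f(\cdot,y)$. For $1\le j\le J$, the matrix
$$\hat M_{j,y}=\frac1{m_j}\sum_{i\le m_j}\frac{P(\xi_i)}{\nu(\xi_i)}f_y(\xi_i)\,b(\xi_i)b(\xi_i)^\top$$
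is $\mathcal F_j$-measurable. Given $(p,\tau,Z_{\le n})$, its summands are i.i.d. and positive semidefinite. They have norm at most $\kappa$ and mean $M(f_y)\preceq I$, so their second moment is at most $\kappa I$.

The matrix Bernstein inequality [Tropp, 2012] concerns independent centered symmetric $r\times r$ matrices $A_i$ with $\|A_i\|_{\rm op}\le B$ and $\|\sum_iEA_i^2\|_{\rm op}\le\sigma^2$. It states that
$$\Pr\Big(\big\|\textstyle\sum_iA_i\big\|_{\rm op}\ge t\Big)\le2r\exp\big(-t^2/(2\sigma^2+2Bt/3)\big).$$
Hence $e_{j,y}=\|\hat M_{j,y}-M(f_y)\|_{\rm op}$ exceeds $t$ with conditional probability at most $2\kappa\exp\big(-m_jt^2/(2\kappa(1+t/3))\big)$. Integrating this tail gives
$$E[e_{j,y}^2\,|\,p,\tau,Z_{\le n}]\le C\Lambda^{-j}.$$

Among the functions $g:\mathcal X\to[0,1]$ vanishing off $S$, let $g_{j,y}$ minimize $\|M(g)-\hat M_{j,y}\|_{\rm op}$, with a fixed tie-breaking rule. Since $f_y$ is a candidate,
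$$\|M(g_{j,y}-f_y)\|_{\rm op}\le2e_{j,y}.$$
Also set $g_{0,y}=0$ and $g_{J+1,y}=f_y$. For $0\le j\le J$, define
$$h_j(\cdot,y)=g_{j+1,y}-g_{j,y},\qquad t_{j,y}=\|M(h_j(\cdot,y))\|_{\rm op}.$$
Then $|h_j|\le1$, both $h_j$ and $t_{j,y}$ are $\mathcal F_{j+1}$-measurable, and
$$E[t_{j,y}^2\,|\,p,\tau,Z_{\le n}]\le C\Lambda^{-j}.\tag{5}$$
The $h_j$ sum to $f$, so measurability gives
$$E\langle f,p_0-p\rangle=\sum_{j=0}^JE\langle h_j,p_0-p_{j+1}\rangle.\tag{6}$$

*Step 4: Bounding one link.* Let $q$ be a target with amplitude $u$, and let $\mu_y(q)=\sum_{x\in S}P(x)q(y|x)$. Then $\|\Pi u_y\|^2\le\mu_y(q)$ and $\sum_y\mu_y(q)=P(S)$. By Cauchy–Schwarz, replacing $q(y|x)=u_y(x)^2$ with $(\Pi u_y)(x)^2$ changes $\langle h_j,q\rangle$ by at most
$$\|u\mathbb 1_S-\Pi u\|\,\|u\mathbb 1_S+\Pi u\|\le2\sqrt{P(S)}\,\|u\mathbb 1_S-\Pi u\|.$$

Make this replacement for $p_0$ and $p_{j+1}$ in the $j$-th term of (6). The expected error is at most $2\sqrt{P(S)}(\beta_0+\beta_{j+1})$. What remains is a difference of quadratic forms, which is at most
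$$\sum_yt_{j,y}\,\|\Pi(u_0-u_{j+1})_y\|\,\|\Pi(u_0+u_{j+1})_y\|\le\|u_0-u_{j+1}\|\Big(2\sum_yt_{j,y}^2\big(\mu_y(p_0)+\mu_y(p_{j+1})\big)\Big)^{1/2}.$$

Since $p_0$ is a function of $(\tau,Z_{\le n})$, inequality (5) gives
$$E\sum_yt_{j,y}^2\mu_y(p_0)\le C\Lambda^{-j}P(S).$$
Since $t_{j,y}$ is $\mathcal F_{j+1}$-measurable and $\mu_y$ is linear, it also gives
$$E\sum_yt_{j,y}^2\mu_y(p_{j+1})=E\sum_yt_{j,y}^2\mu_y(p)\le C\Lambda^{-j}P(S).$$
No union bound over labels is needed. Combining these estimates with (2) by Cauchy–Schwarz,
$$E\langle h_j,p_0-p_{j+1}\rangle\le\sqrt{P(S)}\,\big(2\beta_0+2\beta_{j+1}+C\sqrt{\rho\Lambda}\big).$$
Sum over $j$, and use (3), (4), (6) and $\rho\Lambda=\rho^{J/(J+1)}$. ■

**Lemma 10 (Trimming)** *Let $|U(x)|\le1$ and $\chi(U)\le2\epsilon$. Let $s,q>0$ and $\psi=\sqrt2\,\Psi(s)$. There is a set $B$ with $P(B)\le q$ such that every $S\subseteq\mathcal X\setminus B$ supports a space $V$ with*
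$$\dim V\le2s\psi^2/q,\qquad\|U\mathbb 1_S-\Pi U\|^2\le2\psi^2/q .$$

**Proof:** Put $r=\psi/q$. For $\omega\in[0,1]^{\mathcal X}$, let
$$\Sigma_\omega=E[\omega\,UU^\top],\qquad w_\omega=(I+s\Sigma_\omega)^{-1/2}U .$$
The map $\omega\mapsto r^2/\max(r^2,|w_\omega|^2)$ is continuous, so it has a fixed point $\omega$ by Brouwer's theorem.

At this point, $w=\sqrt\omega\,w_\omega$ is the projection of $w_\omega$ onto the ball of radius $r$. Thus $|w|\le\min(1,r)$, and $\chi(w)\le2\epsilon$ by Lemma 8(i). Moreover,
$$E[ww^\top]=\Sigma_\omega(I+s\Sigma_\omega)^{-1}\preceq I/s .$$
Lemma 8(iv) gives $E|w|\le\psi$. On $B=\{\omega<1\}$ we have $|w|=r$, so $P(B)\le q$.

Let $(\lambda_i,e_i)$ be the eigenpairs of $\Sigma_\omega$. Then
$$\sum_i\frac{\lambda_i}{1+s\lambda_i}=E|w|^2\le r\psi=\psi^2/q .$$
So at most $2s\psi^2/q$ eigenvalues exceed $1/s$, and the others sum to at most $2\psi^2/q$.

Let $V$ be spanned by the functions $\langle e_i,U\rangle\mathbb 1_S$ with $\lambda_i>1/s$. Since $\omega=1$ on $S$, the squared residual is at most the sum of the other eigenvalues. ■

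**Proof of Theorem 2(a):** Put $s=n/d$, $\psi=\sqrt2\,\Psi(s)$ and $J=\lceil\ln2s\rceil$. We claim that every set $G$ with $g=P(G)>\psi$ has a subset $S'$ with
$$P(S')\ge g/2,\qquad\mathrm{Reg}(S')\le C\ln^{3/2}(2s)\,\psi.\tag{7}$$

Apply Lemma 9 with $\nu=P(\cdot|G)$ and $\kappa=32s\psi^2/g$, obtaining $U$. By (1) and $\psi<g\le1$, we have $32\le\kappa\le32s$. Apply Lemma 10 to $U$ with $q=g/4$, and take $S=G\setminus B$. This gives $V$ with
$$\dim V\le\kappa/4,\qquad\|U\mathbb 1_S-\Pi U\|^2\le8\psi^2/g .$$

Here $S'=\{x\in S:|b(x)|^2\le\kappa/g\}$. Since $E|b|^2=\dim V$, Markov's inequality gives $P(S\setminus S')\le g/4$. Hence $P(S')\ge g/2$.

Since $\rho=\kappa\ln(2\kappa)/s\ge1/s$, our choice of $J$ gives $\rho^{J/(2J+2)}\le\sqrt{e\rho}$. Also $g\rho=32\psi^2\ln(2\kappa)$. Lemma 9 now gives (7).

Starting from $G=\mathcal X$, remove such subsets repeatedly. By (1), after at most $1+\frac12\log_2s$ rounds the remainder has probability at most $\psi$. Adding the regrets gives $\mathrm{Reg}(\mathcal X)\le C\ln^{5/2}(2s)\psi$ for every prior. ■

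**Proof of Theorem 2(b):** Let $u$ attain $\Psi(s)$ for $s=n/d$. Let $\mathrm{clip}$ denote truncation to $[-1,1]$. For a vector $\theta$, put
$$\eta_\theta(x)=\tfrac18\,\mathrm{clip}\langle\theta,u(x)\rangle\quad\text{if }\chi(\langle\theta,u\rangle)\le16\epsilon,\qquad\eta_\theta=0\quad\text{otherwise}.$$
Draw independent standard Gaussian vectors $\theta_1,\dots,\theta_d$. The target chooses $j$ uniformly and then a sign with mean $\eta_{\theta_j}(x)$.

Signs with means $\eta,\eta'\in[-\frac18,\frac18]$ have KL divergence at most $\frac{64}{63}(\eta-\eta')^2$. By Lemma 8(i), $\chi(\eta_\theta)\le\epsilon/4$. Hence every one of these targets is admissible.

Fix $j$ and an input $x$ with $u(x)\ne0$. Let $e=u(x)/|u(x)|$, and let $\theta_j'=\theta_j-2\langle\theta_j,e\rangle e$. This reflection preserves the prior. Consider the event that $\theta_j$ and $\theta_j'$ both pass the test $\chi\le16\epsilon$, and that $\frac12\le|\langle\theta_j,e\rangle|\le1$. It is invariant under the reflection. Since $E\chi(\langle\theta_j,u\rangle)\le\epsilon$, its probability is at least $0.299-2/16>1/6$.

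On this event,
$$\eta_{\theta_j'}(x)=-\eta_{\theta_j}(x),\qquad|\eta_{\theta_j}(x)|\ge\frac{|u(x)|}{16},\qquad\|\eta_{\theta_j}-\eta_{\theta_j'}\|^2\le\frac1{16s}.$$
With the other vectors held fixed, the two laws of the sample have KL divergence at most $\frac nd\cdot\frac{64}{63}\cdot\frac1{16s}<\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Averaged over the pair, any learner therefore gets coordinate $j$ wrong at $x$ with probability at least $1/4$. Such an error costs at least $|u(x)|/(16d)$. Summing over $j$ and averaging over $x$ gives regret at least $E|u|/384$. ■

**Proof of Corollary 4:** We use half of the labels to build a short list of predictions for each $x$, in the manner of Hopkins et al. [2022]. Put
$$n'=\lfloor n/2\rfloor,\qquad d=\lceil d_0\log_2n\rceil,\qquad s=n'/(16d).$$
If $s<1$, the bounds follow from (1), so assume $s\ge1$.

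Let $u$ be the amplitude of the true target, let $\Sigma=E[uu^\top]$, and let $w=(I+s\Sigma)^{-1/2}u$. By Lemma 8, $E|w|^2\le E|w|\le\sqrt2\,\Psi(s)$.

For $B\subseteq\mathcal Y$, let $p(B)$ be its marginal probability, and let $z$ be $u(x)$ with the coordinates outside $B$ set to zero. Cauchy–Schwarz gives $z^\top\Sigma z\le|z|^2p(B)$ and
$$|z|^2=\langle z,u(x)\rangle\le|w(x)|\,\big(z^\top(I+s\Sigma)z\big)^{1/2}.$$
Therefore
$$p(B|x)\le|w(x)|^2\big(1+s\,p(B)\big).\tag{8}$$

For (a), list one prediction for each pattern of $\ell(x,a,\cdot)$ on the first $n'$ labels. By Sauer's lemma there are at most $n^{d_0}\le2^d$ patterns. One listed prediction has the same pattern as the Bayes prediction. By the realizable VC bound [Blumer et al., 1989], the set $B$ of labels on which their losses differ has $E\,p(B)\le Cd_0\ln(n)/n'\le C/s$. By (8), this prediction has expected excess loss at most $C|w(x)|^2$.

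For (b), list the outputs of the feature-free rule on all $d_0$-tuples of the first $n'$ labels, using one draw of its internal randomness. Again there are at most $2^d$. Let
$$B=\{y:p(y|x)>s\,p(y)\},\qquad\beta=p(B|x).$$
Since $s\,p(B)\le1$, inequality (8) gives $\beta\le2|w(x)|^2$.

Suppose $\beta\le1/2$. For the analysis only, accept each observed label $y\notin B$ with probability $p(y|x)/(s\,p(y))$. The accepted labels are i.i.d. from $p(\cdot|x)$ conditioned on $B^c$. Their expected number is at least $n'/(2s)=8d$, so at least $d_0$ are accepted except with probability $e^{-d}\le1/n$. The output on the first $d_0$ of them is in the list, and its expected excess loss under $p(\cdot|x)$ is at most $\delta_0+\beta$.

If $\beta>1/2$, any prediction has excess loss at most $2\beta$. So in both cases the best listed prediction has expected excess loss at most $\delta_0+4|w(x)|^2+1/n$.

In either part, regard the position in the list as the prediction. This defines a loss that depends on $x$ and has at most $2^d$ predictions. Apply Theorem 2(a) to it with the remaining $n-n'$ examples. The total regret is at most $C\ln^{5/2}(2n)\Psi(s)$, plus $\delta_0$ in part (b). Finally, (1) gives $\Psi(s)\le C\sqrt{\ln n}\,\Psi(n/d_0)$. ■

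**Proof of Theorem 6:** Let $E_v$ denote conditional expectation given $X_v$. Then $\chi$ is the quadratic form of $2I-E_1-E_2$.

The spaces $\mathrm{span}(\phi_i^{(1)},\phi_i^{(2)})$ are mutually orthogonal. On them, the nonzero functions $\phi_i^{(1)}\pm\phi_i^{(2)}$ are eigenfunctions with eigenvalues $1\mp\gamma_i$. On their common orthogonal complement, $E_1$ and $E_2$ have orthogonal ranges, so all eigenvalues there are at least $1$.

Let $V$ be spanned by the functions $\phi_i^{(1)}+\phi_i^{(2)}$ with $i\le k$. Every embedding with $\chi(U)\le2\epsilon$ then satisfies
$$\|U-\Pi U\|^2\le\frac{2\epsilon}{1-\gamma_{k+1}}.$$
Apply Lemma 9 with $S=\mathcal X$, $\kappa=k$ and $\nu(x)=P(x)|b(x)|^2/\dim V$. For these choices $S'=\mathcal X$. ■

**Proof of Theorem 7:**

*The views.* Let $\eta=\epsilon^2/32$. Draw $32D$ sign vectors whose coordinates are independently negative with probability $\eta$. Let $X_1$ be uniform, and let $X_2$ be its coordinatewise product with a uniformly chosen one of these vectors.

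The canonical correlations are the numbers $|\lambda_T|$, where $\lambda_T$ is the average over the vectors of the product of their coordinates in $T\subseteq\{1,\dots,D\}$. By Hoeffding's inequality, all $\lambda_T$ are within $1/4$ of $(1-2\eta)^{|T|}$, except with probability at most $2(2/e)^D<1/2$. By Markov's inequality, the overall fraction of negative coordinates is at most $2\eta$ with probability at least $1/2$.

Fix vectors with both properties. Then $|\lambda_T|\le1/2$ whenever $|T|\ge1/\eta$, which gives the bound on $k$. Also $H(X_1|X_2)\le\ln(32D)$.

*The targets.* A label is a table $y:\{\pm1\}^D\to\{\pm1\}$. Put
$$c=\frac{\epsilon}{2\ln(32D)}<\frac16,\qquad r(z,z')=\frac2\pi\arcsin\frac{\langle z,z'\rangle}D .$$
For $\sigma=\pm1$, generate the label from $x_1$ as follows.

- With probability $1-c$, draw $\theta$ with density $1+\frac\sigma2\mathrm{sign}\langle x_1,\theta\rangle$ relative to the standard Gaussian, and set $y(z)=\mathrm{sign}\langle z,\theta\rangle$. By the Gaussian arcsine formula, $y(z)$ has mean $\frac\sigma2r(z,x_1)$.
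- With probability $c$, draw the entries independently, with means $-\mathrm{clip}\big(\frac{(1-c)\sigma}{2c}r(z,x_1)\big)$.

Clearly $I(Y:X_2|X_1)=0$. If $x_1$ and $x_2$ differ in a fraction $t$ of their coordinates, a Gaussian hyperplane separates them with probability $\arccos(1-2t)/\pi\le\sqrt t$. The two corresponding densities of $\theta$ then have chi-square divergence, and hence KL divergence, at most $2\sqrt t$. Revealing which case occurred, we get
$$I(Y:X_1|X_2)\le2\sqrt{2\eta}+c\ln(32D)=\epsilon .$$

Say that an input $x$ is *near* $z$ if $|\langle z,x_1\rangle|>2cD$. Since $|r(z,x_1)|\le|\langle z,x_1\rangle|/D$, the two cases cancel unless $x$ is near $z$. Thus
$$E[Y(z)|x]=0\ \text{ if $x$ is not near $z$},\qquad\sigma\,E[Y(x_1)|x]=\frac{1-c}2-c\ge\frac14 .\tag{9}$$
A random input is near a fixed $z$ with probability at most $2e^{-2c^2D}\le1/(2n)$.

*Part (a).* Take $\sigma=1$, $q=D+2$ and $N=32\cdot3^q$. Append $N$ independent fair signs $y'(1),\dots,y'(N)$ to the label, which preserves Assumption 1. A prediction is either a point $z$, with loss $\frac12-\frac1{32}y(z)$, or an index $j\le N$, with loss $\frac12-\frac12y'(j)$. There are at most $2^{2D+9}$ predictions. By (9), predicting an index costs at least $1/128$ in regret.

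A weighted rule maximizes the score, which is $\frac1{16}\sum_i\alpha_iY^i(z)$ for a point and $\sum_i\alpha_iY'^i(j)$ for an index. Except with probability $2^D2^{-q}=1/4$, no $z$ has $q$ or more labeled inputs near it. Condition on such inputs and on the weights. Let $A=\sum_i\alpha_i\zeta_i$ for independent fair signs $\zeta_i$, and let $M=(E|A|^q)^{1/q}>0$.

Bonami's inequality [O'Donnell, 2014] gives $(E|A|^{2q})^{1/(2q)}\le\sqrt{(2q-1)/(q-1)}\,M\le\sqrt3\,M$. The Paley–Zygmund inequality for $|A|^q$, together with symmetry, gives $\Pr(A\ge M/2)\ge3^{-q}/8$. So some index scores at least $M/2$, except with probability $e^{-4}$.

For any set $T$ of at most $q$ examples,
$$M\ge\Big(E\big|\textstyle\sum_{i\in T}\alpha_i\zeta_i\big|^q\Big)^{1/q}\ge\tfrac12\textstyle\sum_{i\in T}|\alpha_i| .$$
By (9), the mean of $\sum_i\alpha_iY^i(z)$ is therefore at most $2M$. By symmetrization, its centered part has $L^q$ norm at most $2M$, and so exceeds $4M$ with probability at most $2^{-q}$. Except with probability $1/4$, every point thus scores at most $6M/16<M/2$.

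The rule predicts an index with probability at least $\frac12-e^{-4}$, and its regret exceeds $1/300$.

*Part (b).* Let $\mathcal A=\{\pm1\}$ and $\ell(x,a,y)=\mathbb 1\{a\ne y(x_1)\}$, and choose $\sigma$ uniformly. At $x$, a pointwise rule sees the labels only through the signs $Y^i(x_1)$.

With probability at least $1/2$, no labeled input is near $x_1$. By (9), these signs are then fair and independent of $\sigma$, so the rule predicts $-\sigma$ with probability $1/2$. This error costs at least $1/4$. The average regret is therefore at least $1/16$. ■
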